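# Graph-Based Classification with Nonignorable Nonresponses: Identifiability without Instruments for Meromorphic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Node labels are often missing for reasons that depend on the labels themselves, and the usual corrections need an instrumental variable. We show that, when the features range over an open set, the network architecture can replace the instrument. Our results cover networks with piecewise meromorphic activations, including ReLU, sigmoid, tanh, GELU and softmax attention, of any size and on any graph. We prove that a polynomial identity among the exponentials of such networks persists when the networks are replaced by their tangents. This reduces identifiability to the case of linear logits. The $K$-class exponential tilting model is then identifiable if and only if its response network is nonconstant or its class probabilities are linearly independent. Identifiability survives even when each class has its own response network, provided that on no open set do these networks all coincide or have a constant partial sum. With softplus activations it fails. We also bound the statistical price for bounded-weight networks of $S$ softmax and product units. Under a sampling condition on the $N$ nodes, an identifiable tilt can be learned at rate $N^{-1/m}$ with $m\le\exp\{O(S^3\log S)\}$. Without an exclusion restriction, and with a large enough weight bound, valid confidence sets require $m$ to grow exponentially in $S$.

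## 1 Introduction

Semi-supervised learning on a graph predicts the labels of most nodes from those of a few. Its theory usually assumes that the labelled nodes are drawn at random [5]. When the chance of being labelled depends on the label, the nonresponse is nonignorable, and a classifier fitted to the labelled nodes is biased.

The main obstacle is identifiability. If the outcome and response functions are unrestricted, every degree of nonignorability fits the data equally well [14]. The standard remedy is an instrument, that is, a feature which predicts the label but is excluded from the response mechanism [6, 18]. A mechanism depending on the label alone is a special case [16]. Exclusion is hard to defend on a graph, since an annotator may look at the same neighbourhood as the classifier. Results without instruments concern specific families, such as normal mixtures [13] and generalized linear models with polynomial predictors [2]. Results for deep models add assumptions on the latent structure, or conditionally exclude self-censoring [12, 19].

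Zhou et al. [20] proposed a graph-based joint model with nonignorable missingness (GNM), in which both functions are neural networks. They observed that one should identify predictions rather than weights, and stated that GNM classifiers are identifiable in this sense without an instrument. Their argument matches two sums of exponentials term by term. That step is not valid for general networks, and Example 1 below contradicts the statement.

In this paper we prove that the matching is valid for a class containing most common architectures, and that it identifies much more than GNM. The contributions are as follows.

- We prove a tangent principle for networks with piecewise meromorphic activations. It turns identities between deep models into identities between models with linear logits (Theorem 3.1).
- For these networks and continuous features, we give a necessary and sufficient condition for identifiability of GNM with any number of classes (Theorem 3.2).
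- Under two nondegeneracy conditions we remove the tilting assumption altogether, so that each class has an arbitrary response network (Theorem 3.3).
- For bounded-weight softmax-product networks and a suitable design, we construct confidence sets that shrink polynomially. We also show that, without an exclusion restriction, the exponent must be exponentially small in the network size (Theorems 3.4 and 3.5).

The tangent principle rests on Borel's theorem on sums of exponentials [4]. We need it for functions with countably many singularities, a class studied by Bolsch [3], and we adapt Borel's growth argument; see Green [10] for classical local versions. Fefferman [7] and Vlačić and Bölcskei [17] use complex singularities to recover weights from a known network function. Here the network functions themselves are unobserved. Kivva et al. [11] use piecewise linearity to identify latent variable models, and slow rates caused by singular information appear in Rotnitzky et al. [15].

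## 2 Model Description

Consider a graph with $N$ nodes, adjacency matrix $A$ and feature matrix $\mathbf x$. We use the following notation.

(i) $z_i\in\mathbb R^d$ is the input of node $i$. It lists the features in the receptive field of $i$, or fixed aggregates of them.

(ii) $y_i\in\{1,\dots,K\}$, with $K\ge2$, is the label. It is observed exactly when $r_i=1$.

(iii) $\sigma(u)=1/(1+e^{-u})$, and $|\phi|_\circ=\max_k\phi_k-\min_k\phi_k$ for $\phi\in\mathbb R^K$.

Given the graph and the features, the pairs $(y_i,r_i)$ are independent, with

$$P(y_i=k\mid \mathbf x)=P_k(z_i)=\frac{e^{g_k(z_i)}}{\sum_je^{g_j(z_i)}},\qquad P(r_i=1\mid y_i=k,\mathbf x)=\pi_k(z_i)=\sigma(h_k(z_i)).\tag{1}$$

The data determine only $q_k=P_k\pi_k$ and $q_0=1-\sum_{k\ge1}q_k$. The *tilting model* adds the restriction

$$h_k=h+\phi_k,\qquad \phi\in\mathbb R^K.\tag{2}$$

GNM is the case where $\phi_k$ is linear in $k$ and $h$ uses only the node's own features. We need neither restriction.

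Write $H=e^{-h}$ and $c_k=e^{-\phi_k}$. Under (2),

$$q_0=H\sum_kc_kq_k,\qquad P(y_i=k\mid\mathbf x,r_i=0)\propto c_kq_k(z_i).\tag{3}$$

So an error in the tilt $\phi$, taken modulo constants, shifts the predicted log-odds at every unlabelled node.

For any other tilt $\tilde\phi$, put

$$\tilde H=\frac{q_0}{\sum_k\tilde c_kq_k},\qquad \tilde P_k=q_k(1+\tilde c_k\tilde H).\tag{4}$$

This is a tilting model with the same $q$, which we call the $\tilde\phi$-*twin*. It is the classical construction of [14]. The question is whether a twin can be a network.

**Definition 2.1.** *An activation is **piecewise meromorphic** if it is continuous on $\mathbb R$ and, on each of finitely many intervals covering $\mathbb R$, agrees with a function meromorphic on $\mathbb C$. A **meromorphic network** on an open set $\Omega\subset\mathbb R^d$ is a function obtained from the coordinates by finitely many affine combinations, products, divisions by nowhere vanishing quantities, and such activations.*

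The definition allows ReLU, leaky ReLU, ELU, sigmoid, tanh, SiLU, GELU, max-pooling, skip connections and softmax attention. On a fixed graph, each node's output of a message-passing network built from these parts is a meromorphic network. Depth, width and weights are unrestricted.

## 3 Estimation

We first study identifiability, and then the accuracy attainable from one graph.

### 3.1 Identifiability

Fix the graph and a node, and let its input range over a connected open set $\Omega$. The next definition follows the prediction equivalence of [20].

**Definition 3.1.** *A model is **identifiable** within a class if every member of the class with the same $q_1,\dots,q_K$ on $\Omega$ has the same $P_k$ and $\pi_k$ on $\Omega$.*

Some restriction on the activations is necessary.

**Example 1 (softplus).** Let $Q_k=e^{g_k}\prod_{j\ne k}(1+c_jH)$, $T=\sum_kc_kQ_k$ and $\tilde T=\sum_k\tilde c_kQ_k$. Since $q_k\propto Q_k$, the twin (4) has logits

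$$\tilde h=h+\log\frac{\tilde T}{T},\qquad \tilde g_k=g_k+\log\frac{\tilde T+\tilde c_kHT}{\tilde T(1+c_kH)}.\tag{5}$$

Each numerator and denominator is a positive combination of at most $K(K+1)$ functions $e^{g_j-th}$, with $0\le t\le K$. Moreover $\log(e^a+e^b)=a+\mathrm{softplus}(b-a)$. Hence every twin of a softplus network model is again a softplus network model, and the tilt is completely unidentified. If $g$ and $h$ use only the node's own features, so does the twin. Condition (A1) of [20], a nonconstant outcome network, is therefore not sufficient in general.

Meromorphic networks behave differently, for the following reason.

**Theorem 3.1 (tangent principle).** *Let $u_1,\dots,u_n$ be meromorphic networks on $\Omega$, and let $R$ be a polynomial with $R(e^{u_1},\dots,e^{u_n})=0$ on $\Omega$. Then for every $z$ in an open subset of full measure,*

$$R\big(e^{u_1(z)+\nabla u_1(z)^Tw},\dots,e^{u_n(z)+\nabla u_n(z)^Tw}\big)=0\qquad\text{for all }w\in\mathbb R^d.$$

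Equality of two observed laws in (1) is such an identity once denominators are cleared. Thus, if two deep models agree on a small ball, their tangent models at almost every point of that ball agree on all of $\mathbb R^d$. The same holds for any model whose observed probabilities are rational functions of exponentials of meromorphic networks.

**Theorem 3.2.** *A tilting model whose $g_k$ and $h$ are meromorphic networks is identifiable within the class of all such tilting models if and only if*

*(I) $h$ is nonconstant on $\Omega$, or $P_1,\dots,P_K$ are linearly independent on $\Omega$.*

Sufficiency passes to every subclass, including GNM. For $K=2$, condition (I) holds whenever $g_1-g_2$ is nonconstant. The binary claim of [20] is thus true for meromorphic networks with continuous features.

We now drop (2). There are then $2K-1$ unknown functions and only $K$ observed ones.

**Theorem 3.3.** *Let all $g_k$ and $h_k$ in (1) be meromorphic networks. Assume two conditions.*

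*(U1) For each nonempty $J\subset\{1,\dots,K\}$, the sum $\sum_{k\in J}h_k$ is constant on no nonempty open set.*

*(U2) The functions $h_1,\dots,h_K$ do not all coincide on any nonempty open set.*

*Then the model is identifiable within the class of all models (1) built from meromorphic networks.*

Nothing is assumed about $g$ beyond its being a network. Condition (U2) only says that the nonresponse is nonignorable. Neither condition can be deleted.

**Example 2.** For $K=2$, take $g=(u,0)$ and $(h_1,h_2)=(v,-v)$. Then $q_1=\sigma(u)\sigma(v)$ and $q_2=\sigma(-u)\sigma(-v)$, so $u$ and $v$ can be exchanged. For $K=3$, the ignorable model $g=(0,-2v,-4v)$, $h_k=v$ has the same $q$ as the model $\tilde g=(0,-2v,-v)$, $(\tilde h_1,\tilde h_2,\tilde h_3)=(3v,3v,-3v)$. This follows from $(1+X)(1+X^2+X^4)=(1+X^3)(1+X+X^2)$ with $X=e^{-v}$.

In positive-unlabelled learning, only one product $\sigma(g)\sigma(h)$ is observed. The next result extends the theorem for linear logits in [8].

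**Corollary 3.1.** *Let $g,h,\tilde g,\tilde h$ be meromorphic networks, with $g$ and $h$ constant on no nonempty open set. If $\sigma(g)\sigma(h)=\sigma(\tilde g)\sigma(\tilde h)$ on $\Omega$, then $\{\tilde g(z),\tilde h(z)\}=\{g(z),h(z)\}$ for every $z\in\Omega$.*

### 3.2 Estimation Approach

For rates we fix a class of networks, applied by every node to its own input. A *program* creates at most $S$ scalar units in order. An *affine form* is an affine function of $z$ and the earlier units, with coefficients in $[-\Lambda,\Lambda]$. Each step appends either the product of two affine forms or the softmax of several. The outputs $g_k$ and $h$ are affine forms, and $\phi\in[-\Lambda,\Lambda]^K$.

Let $\mathcal A(S,\Lambda)$ be the resulting class of tilting models. Sigmoid, tanh, SiLU, gating and dot-product attention can all be written exactly by such programs. We assume the following about the design.

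*(D) The inputs lie in a fixed compact set. There is a known set $I$ of at least $\kappa N$ nodes, with $\kappa>0$ fixed, whose inputs are i.i.d. Their law $\rho$ has a density bounded below on some ball $B$.*

For example, let the degrees lie between 1 and a constant, let the features be i.i.d. uniform on a cube, and let $z_i$ contain the node's features and their mean over its neighbours. One can then take for $I$ nodes of equal degree with disjoint closed neighbourhoods.

Define

$$\mathscr L(\tilde\theta)=\frac1{|I|}\sum_{i\in I}\sum_{k=1}^K\big\{1(r_i=1,y_i=k)-\tilde q_k(z_i)\big\}^2,\qquad \widehat{\mathcal C}=\Big\{\tilde\theta:\mathscr L(\tilde\theta)\le\min\mathscr L+2t_N\Big\}.$$

Here $\tilde\theta$ ranges over $\mathcal A(S,\Lambda)$, and $t_N=C_1\sqrt{\log N/N}$ with $C_1$ depending only on the class, $\kappa$ and the compact set.

**Theorem 3.4.** *Assume (D) and $S\ge d+K$. For every true $\theta\in\mathcal A(S,\Lambda)$, with probability at least $1-1/N$, the set $\widehat{\mathcal C}$ contains $\theta$. If $\theta$ satisfies (I), then on the same event every $\tilde\theta\in\widehat{\mathcal C}$ satisfies*

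$$|\tilde\phi-\phi|_\circ+\|\tilde P-P\|_{L^2(\rho)}\le CN^{-1/m},\qquad m\le\exp(C_0S^3\log S).$$

*The constant $C_0$ is absolute. The constant $C$ depends on $\theta$, the class and the quantities in (D), but not on $N$.*

### 3.3 The Price of Having No Instrument

An exponentially large $m$ is unavoidable when the response network may use the same inputs as the outcome network.

**Theorem 3.5.** *Take any tilting model, any graph and any features. Let $\Delta\in[0,\varepsilon]^K$ with $\varepsilon\le1$. Appending $L$ node-wise layers with skip connections, each of at most $2K(K+1)^2$ softmax units, gives a model with tilt $\phi+\Delta$ whose observed-data law satisfies*

$$\mathrm{KL}(\text{true law}\,\|\,\text{new law})\le 12N(\varepsilon^2/12)^{3^L}.\tag{6}$$

*Consequently, let $\theta\in\mathcal A(S_0,\Lambda_0)$, let $\Lambda$ be large enough in terms of $K$ and $\Lambda_0$, and suppose that $L=\lfloor(S-S_0)/(2K(K+1)^2)\rfloor\ge1$. Consider any confidence set for the tilt, modulo constants, with coverage $0.9$ throughout $\mathcal A(S,\Lambda)$. Under $\theta$, its $|\cdot|_\circ$-diameter is at least $N^{-1/(2\cdot3^L)}$ with probability at least $0.7$.*

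For $\varepsilon=1$, Pinsker's inequality and (6) keep the total variation distance below $0.1$ for up to $8\times10^6$ nodes with two added layers. With three layers it does so for up to $10^{26}$ nodes.

## 4 Scope of the Results

The identification theorems need features that vary over an open set, so they do not cover purely binary inputs. They also do not cover layer normalization, which uses a square root. The bounds on $m$ are both exponential in a power of $S$, but the powers differ, and the constant $C$ in Theorem 3.4 is not explicit. Computing $\widehat{\mathcal C}$ requires global optimization.

Theorem 3.5 does not apply when a valid exclusion restriction is imposed, because its rival lets $\tilde h$ depend on $g$. Instruments are therefore unnecessary for identifiability, but at realistic sample sizes some such restriction is needed to exclude this rival.

## 5 Theorem Proofs

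### 5.1 Lemmas and proofs

Fix finitely many meromorphic networks. Call a ball *regular* if, on it, each intermediate quantity is given by a single formula in the coordinates, constants, arithmetic operations and functions meromorphic on $\mathbb C$, with no pole or vanishing denominator.

**Lemma 5.1.** *The networks are locally Lipschitz, and regular balls cover almost all of $\Omega$. The restriction of a network to a line segment in a regular ball extends holomorphically to $\mathbb C\setminus F$, for some closed countable set $F$.*

**Proof:** By continuity, the meromorphic pieces of an activation have no poles on the closures of their intervals. So activations, and hence networks, are locally Lipschitz.

For the covering, argue by induction along the computation. On a ball regular for the earlier steps, the next pre-activation $v$ is real analytic. If $v$ is constant, so is its activation. Otherwise $v$ meets the breakpoints only on a null set, and near every other point a single piece applies. Countably many balls suffice at each step.

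For the extension, use induction again. Suppose that $v$ is holomorphic and nonconstant on the connected set $\mathbb C\setminus F$. Its zeros, and the preimages of the poles of a meromorphic function, are discrete in $\mathbb C\setminus F$. Adding them to $F$ leaves it closed and countable. Constants, sums and products cause no difficulty. ∎

**Lemma 5.2.** *Let $F\subset\mathbb C$ be closed and countable. If $u_1,\dots,u_n$ are holomorphic on $\mathbb C\setminus F$ and their pairwise differences are nonconstant, then $e^{u_1},\dots,e^{u_n}$ are linearly independent.*

**Proof:** Otherwise, take a minimal linear relation, divide by one term, and absorb the coefficients into the exponents. This gives

$$e^{v_1}+\dots+e^{v_p}=1,\tag{7}$$

where the $v_j$ are nonconstant and the $e^{v_j}$ are linearly independent.

*Claim. Functions $v_j$ that are holomorphic on $\{|\zeta|>R\}$, satisfy (7), and have independent exponentials are bounded at infinity.*

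Differentiate (7) up to $p-1$ times and apply Cramer's rule. We obtain $e^{v_j}W=W_j$, where $W$ and $W_j$ are polynomials in the derivatives of the $v$'s. The function $W$ is the Wronskian of the $e^{v_j}$ divided by their product, so $W\not\equiv0$.

Let $f_j(\zeta)=\sum_{\nu\ge1}a_{j\nu}\zeta^\nu$ be the part of the Laurent series of $v_j$ with positive powers. Then $v_j-f_j$ and its derivatives are bounded near infinity. Put $M(r)=\max_j\max_{|\zeta|=r}|f_j(\zeta)|$. If the claim fails, then $M(r)\ge cr$ for large $r$.

Take $r$ large and $0<\eta\le1$. Write $r_1=r(1+\eta)$, $r_2=r(1+2\eta)$ and $b=\log(M(r_2)/\eta)$, and let $\langle\cdot\rangle$ denote the mean over $|\zeta|=r_1$. Below, $C$ does not depend on $r$ or $\eta$.

Cauchy's estimates give $\log^+|W|+\log^+|W_j|\le Cb$ on this circle. The mean $\langle\log|W|\rangle$ is a convex function of $\log r_1$, so it is at least $-C\log r_1\ge-Cb$. It follows that

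$$\langle(\mathrm{Re}\,v_j)^+\rangle\le\langle\log^+|W_j|\rangle+\langle\log^+|W|\rangle-\langle\log|W|\rangle\le Cb.$$

Since $\langle\mathrm{Re}f_j\rangle=0$, we get $\langle|\mathrm{Re}f_j|\rangle\le Cb$. Taking Fourier coefficients gives $|a_{j\nu}|r_1^\nu\le Cb$. Summing over $\nu$ yields

$$M(r)\le C\eta^{-1}\log(M(r_2)/\eta).\tag{8}$$

Choose $\eta=1/\log M(r)$. There are arbitrarily large $r$ with $M(r_2)\le M(r)^2$. If not, iterating $r\mapsto r_2$ would at least double $\log M$ at each step, so the radii would stay bounded while $M$ diverged. For those $r$, (8) gives $M(r)\le C\log^2M(r)$, which is impossible. This proves the claim.

Now let $F'\subset F$ be the set of points across which some $v_j$ does not extend holomorphically. It is closed and countable, so if nonempty it has an isolated point $s_0$. The claim, applied to $v_j(s_0+1/\zeta)$, shows that all the singularities at $s_0$ are removable. Hence $F'$ is empty. The $v_j$ are then entire, and bounded by the claim. They are therefore constant, a contradiction. ∎

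For a real affine function $u(s)=a+bs$, let $Z(u)$ be the set of complex zeros of $1+e^{-u(s)}$. These zeros are simple, and $Z(u)$ is empty when $b=0$.

**Lemma 5.3.** *If $Z(u)=Z(v)\neq\emptyset$, then $u=\pm v$. If $Z(u)+Z(v)=Z(u')+Z(v')$, counting multiplicities, then the unordered pairs $\{Z(u),Z(v)\}$ and $\{Z(u'),Z(v')\}$ coincide.*

**Proof:** For $b\ne0$, the set $Z(u)$ consists of the points $-a/b+(2j+1)\pi\mathrm i/|b|$ with $j\in\mathbb Z$. Its lowest point in the upper half-plane determines $u$ up to sign, and hence determines $Z(u)$.

If the common sum is nonempty, choose a point in it with least positive imaginary part. It is the lowest such point of one set on each side. Those two sets coincide and can be cancelled. ∎

### 5.2 Proof of Theorem 3.1

Work on a regular ball and expand the identity as $\sum_\alpha a_\alpha e^{\alpha^Tu}=0$. Call $\alpha$ and $\alpha'$ equivalent if $(\alpha-\alpha')^Tu$ is constant on the ball. The terms of one equivalence class sum to a constant multiple of a single exponential.

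The finitely many nonconstant differences are analytic. So there is a point of the ball at which all their gradients are nonzero, and a line through it along which all are nonconstant. By Lemmas 5.1 and 5.2, the exponentials representing different classes are linearly independent. Hence every class $\mathcal E$ satisfies

$$\sum_{\alpha\in\mathcal E}a_\alpha e^{\alpha^Tu(z)}=0$$

at every $z$ in the ball. The gradient of $\alpha^Tu$ at $z$ is the same vector $\gamma_{\mathcal E}$ for all $\alpha\in\mathcal E$. Multiply the last display by $e^{\gamma_{\mathcal E}^Tw}$ and sum over the classes. This proves the identity at every point of every regular ball. ∎

### 5.3 Proof of Theorem 3.2

**Part (i): sufficiency.** For any two tilting models with the same $q$, (3) gives

$$e^{\tilde h-h}=\frac{\sum_k\tilde c_kq_k}{\sum_kc_kq_k},\qquad \frac{\tilde P_k}{P_k}=\frac{\sigma(h+\phi_k)}{\sigma(\tilde h+\tilde\phi_k)}.\tag{9}$$

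Put $b=\max_k|\tilde\phi_k-\phi_k|$. Then $|\tilde h-h|\le b$ and $|\log(\tilde P_k/P_k)|\le2b$. In particular $\tilde h-h$ and the functions $\delta_{kl}=(\tilde g_k-\tilde g_l)-(g_k-g_l)$ are bounded.

By Theorem 3.1, at almost every $z$ the two tangent models have the same $q$ on all of $\mathbb R^d$. They are tilting models with tilts $\phi$ and $\tilde\phi$, so the same bounds apply to them. A bounded affine function is constant. Therefore $\tilde h-h$ and all $\delta_{kl}$ have zero gradient almost everywhere. Being locally Lipschitz, they are constant on $\Omega$.

Move a constant from $\tilde h$ to $\tilde\phi$ so that $\tilde h=h$. Then (9) gives

$$\sum_k(\tilde c_k-c_k)q_k=0,\qquad (1+\tilde c_kH)(1+c_lH)=e^{\delta_{kl}}(1+c_kH)(1+\tilde c_lH).\tag{10}$$

If $h$ is nonconstant, then $H$ takes an interval of values, and the second equation is an identity of polynomials in $H$. Its constant and linear coefficients give $\delta_{kl}=0$ and $\tilde c_k-c_k=\tilde c_l-c_l$. The first equation forces this common difference to be zero.

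If $h$ is constant, each $q_k$ is a positive multiple of $P_k$. Linear independence and the first equation then give $\tilde c=c$. In both cases $\tilde\pi_k=\pi_k$, and hence $\tilde P_k=P_k$.

**Part (ii): necessity.** Suppose that $h$ is constant and $\sum_kv_kP_k=0$ for some $v\ne0$. For small $t\neq0$, put $\tilde P_k=(1+tv_k)P_k$ and $\tilde\pi_k=\pi_k/(1+tv_k)$. This changes only the output biases and the tilt. It preserves $q$ and changes $P$. ∎

### 5.4 Proof of Theorem 3.3 and Corollary 3.1

Let a second model have the same $q$. By (U1), (U2) and analyticity on regular balls, there is a dense set of points $z$ with three properties: $z$ lies in a regular ball, every nonempty partial sum of the $h_k$ has nonzero gradient at $z$, and the values $h_k(z)$ are not all equal. By continuity it suffices to prove that the models agree at such a point.

Choose a direction in which all the partial sums have nonzero slope. By Theorem 3.1 we may replace every logit by its tangent along that direction. All logits are now affine functions of $s\in\mathbb R$, and $q=\tilde q$ for every $s$. Taking the ratio $q_k/q_l$ gives

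$$e^{g_k-g_l}(1+e^{-\tilde h_k})(1+e^{-h_l})=e^{\tilde g_k-\tilde g_l}(1+e^{-h_k})(1+e^{-\tilde h_l}).$$

Both sides are entire in $s$. Therefore $Z(\tilde h_k)+Z(h_l)=Z(h_k)+Z(\tilde h_l)$.

For each $k$ there is an $l$ with $h_l\ne h_k$. Also $h_l\ne-h_k$, because their sum has nonzero slope. Thus $Z(h_l)\ne Z(h_k)$, and Lemma 5.3 gives $Z(\tilde h_k)=Z(h_k)$. That is, $\tilde h_k=\pm h_k$.

Let $J$ be the set of classes with the minus sign. Then $\tilde P_k=e^{h_k}P_k$ for $k\in J$, and $\tilde P_k=P_k$ otherwise. Both probability vectors sum to one, so

$$\sum_{k\in J}e^{g_k+h_k}=\sum_{k\in J}e^{g_k}.$$

Exponentials with distinct slopes are linearly independent, and all the terms are positive. So for each $k\in J$ there is $\tau(k)\in J$ such that $g_k+h_k$ and $g_{\tau(k)}$ have the same slope. If $J$ is nonempty, the map $\tau$ has a cycle. The sum of the $h_k$ over that cycle has slope zero, a contradiction. Hence $J$ is empty, and the models agree at $s=0$. ∎

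For the corollary, pass in the same way to tangent lines on which $g$ and $h$ have nonzero slope. The identity becomes $(1+e^{-g})(1+e^{-h})=(1+e^{-\tilde g})(1+e^{-\tilde h})$. By Lemma 5.3, after a possible exchange, $\tilde g=\pm g$ and $\tilde h=\pm h$. A single minus sign would force $e^g\equiv1$ or $e^h\equiv1$. Two minus signs force $h=-g$, which gives the same unordered pair. Continuity extends the conclusion to all of $\Omega$. ∎

### 5.5 Proof of Theorem 3.4

We use two published bounds.

**(G)** (Gabrielov [9].) Consider a polynomial vector field on $\mathbb C^\nu$ and a polynomial $f$, both of degree at most $\delta$. At a point where the field is nonzero, $f$ either vanishes identically along the trajectory or vanishes to order at most $(2\nu\delta)^{3\nu}$.

**(Ł)** (Basu and Mohammad-Nezhad [1].) Let $\mathcal K\subset\mathbb R^\nu$ be a compact set defined by polynomial equations and inequalities of degree at most $\delta$, where $\delta\ge2$. Let $\Phi,\Psi$ be polynomials of degree at most $\delta$ such that $\Psi=0$ implies $\Phi=0$ on $\mathcal K$. Then $|\Phi|^{m_0}\le C|\Psi|$ on $\mathcal K$, for some $C$ and some $m_0\le(8\delta)^{2(\nu+7)}$.

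**Step 1: concentration.** The class has finitely many layouts, each with a compact parameter set. The loss is bounded and Lipschitz in the parameters. A grid of mesh $1/N$ and Hoeffding's inequality show that, for suitable $C_1$, we have $\sup|\mathscr L-E\mathscr L|\le t_N$ with probability at least $1-1/N$. Also $E\mathscr L(\tilde\theta)-E\mathscr L(\theta)=\|\tilde q-q\|^2_{L^2(\rho)}$. On this event $\theta\in\widehat{\mathcal C}$, and

$$\|\tilde q-q\|_{L^2(\rho)}^2\le4t_N\qquad\text{for all }\tilde\theta\in\widehat{\mathcal C}.\tag{11}$$

**Step 2: a polynomial system.** Choose a line $z_0+sw$, with $z_0$ interior to $B$, on which (I) holds. If $h$ is nonconstant, such a line exists by analyticity. Otherwise the $P_k$ are independent, so all $g_k-g_l$ with $k\ne l$ are nonconstant. We choose the line so that they remain nonconstant, and apply Lemma 5.2.

Fix a layout for $\tilde\theta$. Let the *state* consist of $s$, the units of both programs, and $P_k,\pi_k,\tilde P_k,\tilde\pi_k$. It has $O(S)$ coordinates. Along the line, products and softmax blocks satisfy

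$$(ab)'=a'b+ab',\qquad u_j'=u_j\Big(a_j'-\sum_lu_la_l'\Big).$$

The class probabilities obey the second rule, and $\pi_k'=\pi_k(1-\pi_k)h'$. Substituting the derivatives of earlier units raises the degree by at most three per step. The state therefore follows a vector field $\partial$ that is polynomial of degree $O(S)$ in the state and the weights of $\tilde\theta$. This field never vanishes, since $s'=1$.

Put $f_k=\tilde P_k\tilde\pi_k-P_k\pi_k$. Apply (G) with the weights held fixed. There is $\mu=\exp\{O(S\log S)\}$ such that the polynomial

$$\Psi=\sum_k\sum_{j\le\mu}(\partial^jf_k)^2$$

vanishes at a point only if every $f_k$ vanishes along the trajectory through it. Its degree is $\exp\{O(S\log S)\}$.

**Step 3: a stability inequality.** Define a set $\mathcal K$ of weights, vectors $\tilde c$ and states by the following constraints.

- The weights lie in $[-\Lambda,\Lambda]$, and $\tilde c\in[e^{-\Lambda},e^\Lambda]^K$.
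- We have $s=0$, and the state of $\theta$ takes its actual value at $z_0$.
- Each product unit of $\tilde\theta$ equals the product of its two affine forms.
- Each softmax block of $\tilde\theta$, and also $\tilde P$, is a probability vector with entries at least $\beta$.
- We have $\tilde\pi_k\in[\beta,1-\beta]$, and $(1-\tilde\pi_k)/(\tilde\pi_k\tilde c_k)$ does not depend on $k$.

For small enough $\beta>0$, the set $\mathcal K$ contains the point generated by every $\tilde\theta$ with this layout. It is compact and is defined by polynomials of bounded degree in $O(S^2)$ variables.

Conversely, the trajectory through any point of $\mathcal K$ comes from a meromorphic tilting model with tilt $-\log\tilde c$. To see this, reset the biases of the softmax arguments and of the outputs, in order, to match the prescribed values at $s=0$. These biases do not occur in $\partial$. They may leave $[-\Lambda,\Lambda]$, but Theorem 3.2 needs no weight bound.

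Applying Theorem 3.2 on the line shows that $\Psi=0$ implies $\Phi:=\sum_k(\tilde c_kc_1-\tilde c_1c_k)^2=0$ on $\mathcal K$. Since $|\tilde\phi-\phi|_\circ^2\le C\Phi$ there, (Ł) gives

$$|\tilde\phi-\phi|_\circ^{2m_0}\le C\Psi,\qquad m_0=\exp\{O(S^3\log S)\}.$$

At the point generated by $\tilde\theta$, the quantity $\partial^jf_k$ is the $j$th derivative of $\tilde q_k-q_k$ along the line. Derivatives of any fixed order are bounded uniformly over the class. Sobolev embedding and interpolation on $B$ thus give

$$\Psi\le C\|\tilde q-q\|^2_{H^{\mu+d}(B)}\le C\|\tilde q-q\|_{L^2(B)}\|\tilde q-q\|_{H^{2\mu+2d}(B)}\le C\|\tilde q-q\|_{L^2(\rho)}.$$

Combine this with (11) and take the worst layout. We obtain $|\tilde\phi-\phi|_\circ\le CN^{-1/(10m_0)}$.

Finally, (4) expresses $\tilde P$ as a smooth function of $\tilde q$ and of $\tilde\phi$ modulo constants, and these range over a compact set. Hence $|\tilde P-P|\le C(|\tilde q-q|+|\tilde\phi-\phi|_\circ)$ pointwise. The theorem follows with $m=10m_0$. ∎

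### 5.6 Proof of Theorem 3.5

Consider the $(\phi+\Delta)$-twin, which has the true observed law. By (9), $\tilde h-h\in[-\varepsilon,0]$. Hence $|(\tilde h+\tilde\phi_k)-(h+\phi_k)|\le\varepsilon$ and $|\log(\tilde P_k/P_k)|\le\varepsilon$.

Each of the $K+1$ corrections in (5) therefore has the form $\delta^*=\log(U/V)$ with $|\delta^*|\le\varepsilon$. Here $U$ and $V$ are positive combinations of at most $K(K+1)$ exponentials $e^{g_j-th}$. Starting from $\delta_0=0$, run Halley's classical iteration for the logarithm:

$$\delta_{n+1}=\delta_n+2\,\frac{U-e^{\delta_n}V}{U+e^{\delta_n}V}=\delta_n+2\tanh\frac{\delta^*-\delta_n}{2}.$$

The fraction is a signed sum of the entries of one softmax block, whose arguments are the logarithms of the terms of $U$ and $e^{\delta_n}V$. These arguments are affine in $g$, $h$ and $\delta_n$. One step for all the corrections thus uses at most $2K(K+1)^2$ softmax units. For $\theta\in\mathcal A(S_0,\Lambda_0)$, all the coefficients are bounded in terms of $K$ and $\Lambda_0$.

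Since $|e-2\tanh(e/2)|\le|e|^3/12$ for real $e$, at every input we have

$$|\delta_L-\delta^*|\le e_L:=\sqrt{12}\,\big(\varepsilon/\sqrt{12}\big)^{3^L}.$$

Define the new model by replacing each $\delta^*$ with $\delta_L$, keeping the tilt $\phi+\Delta$. By Hoeffding's lemma, perturbing logits by amounts in an interval of length $b$ costs at most $b^2/8$ in KL divergence. The complete-data divergence from the twin is therefore at most $e_L^2/2+e_L^2/8\le e_L^2$ per node. Conditional independence and the data-processing inequality give (6).

For the last assertion, take $\varepsilon=N^{-1/(2\cdot3^L)}$ and $\Delta=(\varepsilon,0,\dots,0)$. The new model lies in $\mathcal A(S,\Lambda)$. By (6) and Pinsker's inequality, its total variation distance from the truth is below $0.06$. Under $\theta$, the confidence set therefore contains both tilts with probability at least $1-0.1-0.1-0.06>0.7$. The two tilts are at distance $\varepsilon$. ∎
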